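# Exact Learning of Many Single-peaked Axes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study electorates in which each voter picks one of $k$ hidden axes over $m$ candidates uniformly at random, and reports a uniformly random vote that is single-peaked on that axis. We ask when the axes can be recovered exactly. The answer depends on the parity of $m$. For even $m\ge4$, the distribution of votes always determines the axes if and only if $k<m/2$; for odd $m$, the threshold is of order $m^2$. For all $k$ and $m$, a sample of $O(k^{11/2}\log(k/\delta))$ votes suffices to find, with probability $1-\delta$, $k$ axes that generate *exactly* the true distribution. Thus the axes can be learned whenever they are determined. For $k<m/2$ we recover them in polynomial time from $\mathrm{poly}(k)\log(1/\delta)$ votes. Our main tool is a gap theorem: a linear combination of $s$ single-peaked domains either vanishes identically or is nonzero on at least $2^{m-3}s^{-5/2}$ votes. We also consider arbitrary mixing weights, which we estimate up to additive error $\varepsilon+1/\sqrt{m-1}$ from $O(\varepsilon^{-2}\log(1/(\varepsilon\delta)))$ votes.

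## 1. Introduction

A pollster has collected a box of anonymous ballots, each ranking all the candidates in a city election. Some residents vote on housing, some on transport, some on schools, and so on. Each issue orders the candidates along a line, and each ballot is single-peaked on the line of its author's issue. The ballots do not say which issue that was. The pollster would like to reconstruct all of the lines. Is the information in the box at all? If so, how many ballots must she read, and can she process them in reasonable time?

Kraiczy & Elkind (2022) studied this problem for one and two issues. They showed that a single axis is identified by a number of random votes that does not depend on the number of candidates $m$. For two equally popular axes and uniformly random single-peaked votes, they found an ambiguous instance with $m=4$. For $m>4$ they obtained an $O(\log(1/\delta))$ bound, unless the axes share exactly one endpoint, in which case they "almost identify" the axes from $O(m\log(m/\delta))$ votes. They left three or more axes as an open problem.

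With three axes, it is no longer enough to ask which axes are consistent with the sample: for every $m\ge4$, two different triples of axes allow exactly the same votes (Example 4.2). We therefore let the learner use the frequencies of the votes, and require her output to be exactly right with high probability.

### 1.1. Our Contribution

Throughout, the votes on each axis are uniformly distributed. Except where stated otherwise, the $k$ axes have equal weights, repetitions are allowed, and $k$ is known.

We first determine when the problem is solvable (Theorem 4.1). Fewer than $m/2$ axes are always determined by the distribution of votes, and this is tight for every even $m\ge4$. The four-candidate ambiguity of Kraiczy & Elkind is the first case of this threshold. For odd $m\ge5$, the first ambiguity occurs between $(m-1)^2/40$ and $m(m-1)/2$ axes. So adding one candidate can change the number of recoverable axes by a factor of order $m$.

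Next, we show that there is no further statistical obstacle (Theorem 5.1). For all $k$ and $m$, with no separation assumption, $O(k^{11/2}\log(k/\delta))$ votes suffice to find $k$ axes whose distribution *equals* the true one. In particular, $O(\log(1/\delta))$ votes recover any two axes over $m>4$ candidates. With a larger polynomial number of votes, the exact distribution can be found in time polynomial in $m$ and $k$. For $k<m/2$ this algorithm returns the axes themselves.

The sample bounds rest on a gap theorem (Theorem 3.1): single-peaked domains either cancel exactly, or fail to cancel on many votes. The proof uses an operation that contracts three candidates into one and commutes with the passage from axes to votes.

Finally, we allow arbitrary real weights and any number of axes (Theorem 6.1). A statistic with values $\pm1$ estimates the weight of any given axis with bias at most $1/\sqrt{m-1}$. It gives exact recovery from $O(k^2\log(k/\delta))$ votes when $k\le\sqrt{m-1}/4$, which is optimal in $k$ up to the logarithm.

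### 1.2. Related Work

The closest work is that of Kraiczy & Elkind (2022); we use their single-axis result to generate a list of possible axes. Deciding whether a given profile is explained by $k$ axes is polynomial for $k=2$ (Yang, 2020) and NP-hard for $k\ge3$ (Erdélyi et al., 2017). These are worst-case results, whereas our input is sampled.

Mixtures of rankings have mostly been studied for Mallows-type noise around central rankings (Awasthi et al., 2014; Liu & Moitra, 2018; De et al., 2018; Mao & Wu, 2022). Liu & Moitra use blocks of consecutive items and signed test functions. Shrinking a sparse support by passing to a feature that only part of it has is an idea from population recovery (Wigderson & Yehudayoff, 2016). Our contractions are related to both. The use of nonnegativity in sparse recovery follows Donoho & Tanner (2005).

A uniform single-peaked vote is, up to conventions, a single-shelf shuffle of the axis (Diaconis et al., 2013). The associated linear operator is known in algebraic combinatorics (Krob et al., 1997; Bergeron et al., 2004), and so is the fact that it has a kernel. Our questions concern how sparse the vectors in its kernel and image can be.

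## 2. Preliminaries

### 2.1. Axes and Mixtures

Let $A$ be a set of $m\ge2$ candidates. A *word* over $A$ lists each candidate once. A *vote* is a word read from best to worst, and an *axis* is a word considered up to reversal. A vote is *single-peaked* on an axis $\alpha$ if, for every $j$, its first $j$ candidates form an interval of $\alpha$. The set $\mathrm{SP}(\alpha)$ of such votes has size $2^{m-1}$, and $\mathcal U(\alpha)$ is the uniform distribution on it. For a set $S$ of votes, put $\mu(S)=|S|/2^{m-1}$.

For a real function $f$ on axes, let $\|f\|_0$ be the size of its support, and define
$$Mf(v)=\sum_{\alpha:\ v\in \mathrm{SP}(\alpha)}f(\alpha).$$
A *mixture* is a probability vector $w$ on axes. It generates the distribution $P_w=\sum_\alpha w(\alpha)\,\mathcal U(\alpha)=2^{1-m}Mw$. A *$k$-mixture* is a mixture whose weights are multiples of $1/k$. A *relation* is a function $f\neq0$ with $Mf=0$. Two distinct mixtures generate the same distribution exactly when their difference is a relation. We always take $\delta\in(0,1/2]$.

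**Lemma 2.1** (Kraiczy & Elkind, 2022, proof of Theorem 3.4). *There is an absolute constant $c_0>0$ such that, for every $m$ and $\alpha$, with probability at least $c_0$, four independent samples from $\mathcal U(\alpha)$ are simultaneously single-peaked on no axis other than $\alpha$.*

One can decide in polynomial time whether given votes are single-peaked on a unique axis, and find that axis (Doignon & Falmagne, 1994; Escoffier et al., 2008).

### 2.2. Words and Contractions

We regard a function on axes as a reversal-invariant function on words, and extend functions on words linearly to linear combinations of words. We write $|g|$ for the number of words on which $g$ is nonzero. Thus $|f|=2\|f\|_0$ for a function $f$ on axes.

For a noncommutative polynomial $z$, let $L_z$ and $R_z$ be left and right multiplication by $z$. For a letter $x$, let $T_x=L_x+R_x$. Put $T_{x_1\cdots x_j}=T_{x_j}\cdots T_{x_1}$, extend linearly, and let $J(z)=T_z(1)$.

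The expansion of $J(v)$ has one term for each way of assigning a side, left or right, to every candidate: the candidates are placed in the order $v$, each at the assigned end. The terms are the words on which $v$ is single-peaked, and each occurs twice. Hence
$$f(J(v))=4\,Mf(v).\tag{1}$$
Since $J(ab)=J(ba)$, the function $Mf$ is *top-symmetric*: $Mf(abu)=Mf(bau)$. For $m\ge3$ and a candidate $x$, define a function on axes over $A\setminus\{x\}$ by $D_xf(u)=f(xu)+f(ux)$. Then (1) gives
$$Mf(ux)=M(D_xf)(u).\tag{2}$$

Write $[y,z]=yz-zy$. A *Lie element* of degree $d$ is a linear combination of brackets $[\cdots[[x_1,x_2],x_3],\dots,x_d]$ of letters.

**Lemma 2.2.** *If $z$ is a Lie element of degree $d$, then $T_z=R_z+(-1)^{d-1}L_z$.*

*Proof.* The case $d=1$ is the definition. Suppose $T_z=R_z+\sigma L_z$ with $\sigma=\pm1$, and let $c$ be a letter. Left and right multiplications commute, so
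$$T_{[z,c]}=T_cT_z-T_zT_c=R_{zc-cz}+\sigma L_{cz-zc}=R_{[z,c]}-\sigma L_{[z,c]}.\qquad\square$$

Let $m\ge4$, let $g$ be a function on words, and let $a,b,c$ be distinct candidates. Replace these three by a new candidate $\star$, and define the *contraction*
$$g^{abc}(u\star u')=g\big(u\,[[a,b],c]\,u'\big),\qquad [[a,b],c]=abc-bac-cab+cba .$$

**Lemma 2.3.**

1. *If $f$ is a function on axes, then so is $f^{abc}$, and $M(f^{abc})=(Mf)^{abc}$.*
2. *For every $g$, every $a$, distinct $b_1,b_2,b_3$ and any $c_1,c_2,c_3$ for which the contractions are defined, $\sum_{i}|g^{ab_ic_i}|\le2|g|$.*

*Proof.* The polynomial $z=[[a,b],c]$ is invariant under reversal, so $f^{abc}$ is too. By Lemma 2.2, $T_z=L_z+R_z$. Thus substituting $z$ for $\star$ commutes with $J$, and (1) gives the first claim.

Each word in the support of $g^{abc}$ arises from a word in the support of $g$ in which $a$ is next to $b$, and different words arise from different words. As $a$ has at most two neighbors in any word, the second claim follows. $\square$

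The *swap graph* $H(g)$ has vertex set $A$. It has an edge $ab$ if $g(uabu')\ne g(ubau')$ for some $u,u'$. Each word orients $H(g)$ from earlier to later candidates. The words inducing a given orientation are its linear extensions, and they form a *class*. Words in a class are connected by swaps of consecutive candidates that are not joined by an edge. Therefore $g$ is constant on each class.

An edge $ab$ is *anchored* if $g^{abc}\neq0$ for some $c$, and *floating* otherwise. We have
$$g^{abc}(u\star u')=g(u[a,b]cu')-g(uc[a,b]u'),$$
so $ab$ is floating exactly when $g(u[a,b]u')$ depends only on the concatenation $uu'$.

## 3. Telling Mixtures Apart

There are exponentially many votes on each axis, so two mixtures could conceivably differ only on votes that we never see. In this section we rule this out.

**Theorem 3.1.** *Let $f$ be a real function on axes with $\|f\|_0=s$. If $Mf\ne0$, then $Mf$ is nonzero on at least $2^{m-3}s^{-5/2}$ votes.*

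We first handle swap graphs of small degree, where top-symmetry alone forces a large support.

**Lemma 3.2.** *Let $F\ne0$ be a top-symmetric function on words such that $H(F)$ has maximum degree at most $2$. Then $|F|\ge2^{m-3}$. If $H(F)$ has no cycle, then $|F|\ge2^{m-2}$.*

*Proof.* We use induction on $m$. Top-symmetry gives $|F|\ge2$, which settles $m\le3$. Let $m\ge4$ and put $F_x(u)=F(ux)$. Each $F_x$ is top-symmetric, and $H(F_x)$ is a subgraph of $H(F)-x$. If two of the functions $F_x$ are nonzero, both claims follow by induction.

Otherwise, all words in the support of $F$ end with the same candidate $x$. Every sink of an acyclic orientation comes last in some linear extension. Hence $x$ is the only sink of the orientation induced by any word in the support. In particular, $H(F)$ is connected.

If $H(F)$ is a cycle, then $H(F_x)$ has no cycle, and $|F|=|F_x|\ge2^{m-3}$.

If $H(F)$ is a path, then every word in the support orients it towards $x$, so the support is a single class. Since $m\ge4$, some end $a$ of the path has a neighbor $b\ne x$. The class then contains a word that begins with $ab$. By top-symmetry, the support also contains a word that begins with $ba$. This word lies in another class, a contradiction. $\square$

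*Proof of Theorem 3.1.* We use induction on $m$. For $m\le3$ the bound is at most $1$. Let $m\ge4$ and $F=Mf$. If $H(F)$ has maximum degree at most $2$, we apply Lemma 3.2.

Otherwise, some candidate $a$ has three neighbors $b_1,b_2,b_3$ in $H(F)$. No edge of $H(F)$ is floating. Indeed, top-symmetry gives $F([a,b]u)=0$ for all $u$, so a floating edge $ab$ would satisfy $F(u[a,b]u')=0$ for all $u,u'$ and would not be an edge. We can therefore choose $c_i$ with $F^{ab_ic_i}\neq0$.

Let $s_i=\|f^{ab_ic_i}\|_0$. By Lemma 2.3, $F^{ab_ic_i}=M(f^{ab_ic_i})$ and $s_1+s_2+s_3\le2s$. Applying Lemma 2.3 to $F$, followed by the inductive hypothesis and convexity, we obtain
$$2|F|\ \ge\ \sum_{i=1}^3 2^{m-5}s_i^{-5/2}\ \ge\ 3\cdot2^{m-5}\Big(\frac{2s}3\Big)^{-5/2}\ \ge\ 2^{m-2}s^{-5/2},$$
since $3(3/2)^{5/2}>8$. $\square$

**Corollary 3.3.** *If $w,w'$ are $k$-mixtures and $P_w\ne P_{w'}$, then*
$$\sum_v\sqrt{P_w(v)P_{w'}(v)}\le1-\frac{k^{-9/2}}{182}.$$

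*Proof.* By Theorem 3.1, $Mw$ and $Mw'$ differ on a set $S$ with $\mu(S)\ge(2k)^{-5/2}/4$. Their values are multiples of $1/k$ in $[0,1]$, so $(\sqrt{Mw}-\sqrt{Mw'})^2\ge1/(4k^2)$ on $S$. The sum in the statement equals $1-\frac12\sum_v(\sqrt{P_w(v)}-\sqrt{P_{w'}(v)})^2$. This is at most $1-(2k)^{-5/2}/(32k^2)$. $\square$

## 4. From Two To Many Axes

We now ask how many axes are needed before exact cancellation can occur. The positive statements below hold for arbitrary real weights.

**Theorem 4.1.** *Let $m\ge4$.*

1. *If a mixture is supported on fewer than $m/2$ axes, then no other mixture, of any support size, generates the same distribution.*
2. *If $m$ is even, there are two disjoint sets of $m/2$ axes whose equal-weight mixtures generate the same distribution.*
3. *If $m$ is odd, two distinct mixtures, each supported on fewer than $(m-1)^2/40$ axes, generate different distributions. There are two disjoint sets of $m(m-1)/2$ axes whose equal-weight mixtures generate the same distribution.*

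An ambiguity between $k$-mixtures persists for all larger $k$, since we can add the same axes to both sides. We start with the constructions.

**Example 4.2.** Arrange the candidates on a cycle $a_1,\dots,a_m$, with indices modulo $m$, and consider its *rotations* $\rho_i=a_{i+1}\cdots a_ma_1\cdots a_i$. Let $V_i$ be the set of votes that rank $a_i$ last and are otherwise single-peaked on the path obtained by deleting $a_i$ from the cycle. The sets $V_i$ are disjoint, and $\mathrm{SP}(\rho_i)=V_i\cup V_{i+1}$. Their union is the domain of votes single-peaked on a circle (Peters & Lackner, 2020).

If $m$ is even, the domains of the even rotations partition this union, and so do those of the odd rotations. Thus the two equal-weight mixtures generate the same distribution. For $m=4$ this is Example 4.7 of Kraiczy & Elkind (2022).

Moreover, for every $m\ge4$ the triples $\{\rho_0,\rho_1,\rho_3\}$ and $\{\rho_0,\rho_2,\rho_3\}$ allow exactly the same votes, so only frequencies can distinguish them.

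**Example 4.3.** Let $m\ge4$. Fix candidates $a,b$ and a word $p$ on the remaining candidates. Let $\mathcal A$ consist of the $\binom m2$ words obtained by inserting $a$ and $b$ into $p$ with $a$ before $b$. Define $\mathcal B$ in the same way with $b$ before $a$. These $m(m-1)$ words are distinct as axes.

Fix a vote $v$. In a term of $J(v)$, the order of two candidates is determined by the side assigned to the one that $v$ ranks lower. Flip the side of the lower-ranked of $a$ and $b$. This reverses the order of $a$ and $b$ and preserves the order of the other $m-2$ candidates. It therefore matches the terms of $J(v)$ in $\mathcal A$ with those in $\mathcal B$. Hence the equal-weight mixtures of $\mathcal A$ and $\mathcal B$ generate the same distribution.

For the positive results we use a classical formula (Solomon, 1968; see Reutenauer, 1993, Chapter 3). For a word $u$ over $\{1,\dots,m\}$, let $\mathrm{des}(u)$ be the number of indices $i$ with $u_i>u_{i+1}$. Then
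$$e=\sum_u(-1)^{\mathrm{des}(u)}\binom{m-1}{\mathrm{des}(u)}^{-1}u$$
is a Lie element of degree $m$. It is $m$ times the first Eulerian idempotent.

**Lemma 4.4.** *For $m\ge3$, every relation is negative on at least $m/2$ axes, and positive on at least $m/2$ axes.*

*Proof.* Let $f$ be a relation. It suffices to count negative values, as $-f$ is also a relation.

Suppose first that $m$ is odd. Choose an axis $\alpha$ maximizing $|f(\alpha)|$, and name the candidates so that $\alpha=12\cdots m$. By Lemma 2.2, $J(e)=2e$, so (1) gives $f(e)=0$. In $e$, the two words representing $\alpha$ have coefficient $1$. Every other coefficient has absolute value at most $1/(m-1)$. Therefore
$$\sum_\beta|f(\beta)|\ge m\,|f(\alpha)|.$$
Summing $Mf$ over all votes shows that $\sum_\beta f(\beta)=0$. So the negative values sum to at most $-m|f(\alpha)|/2$, and there are at least $m/2$ of them.

Now suppose that $m$ is even. If some $D_xf$ is nonzero, then by (2) it is a relation on $m-1$ candidates. It has at least $\lceil(m-1)/2\rceil=m/2$ negative values, and each of them requires a different negative value of $f$.

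Otherwise, $f(xu)=-f(ux)$ for all $x$ and $u$. Then $f$ alternates in sign along the $m$ rotations of any axis in its support. $\square$

For odd $m$, relations must be much larger. The proof of the next lemma is in Appendix A.

**Lemma 4.5.** *For odd $m\ge3$, every relation $f$ satisfies $\|f\|_0\ge(m-1)^2/20$.*

*Proof of Theorem 4.1.* If $w'\neq w$ and $P_{w'}=P_w$, then $w'-w$ is a relation, and it is negative only on the support of $w$. Lemma 4.4 now gives the first claim. The second claim is Example 4.2. The third follows from Lemma 4.5 and Example 4.3. $\square$

## 5. Exact Learning by Sampling Votes

We now turn the two preceding sections into algorithms.

**Theorem 5.1.** *Suppose we are given $k$ and independent samples from $P_w$, where $w$ is an unknown $k$-mixture. For every $k\ge1$ and $m\ge2$, each of the following can be done with probability at least $1-\delta$.*

1. *Using $O(k^{11/2}\log(k/\delta))$ samples, find a $k$-mixture $w'$ with $P_{w'}=P_w$.*
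2. *Using $\mathrm{poly}(k)\log(1/\delta)$ samples and time $\mathrm{poly}(m,k)\cdot\mathrm{polylog}(1/\delta)$, find a mixture $w'$, given as a list of axes with rational weights, with $P_{w'}=P_w$.*

*If $k<m/2$, then $w'=w$ in both parts. If $m$ is odd and $k<(m-1)^2/40$, then $w'=w$ in part 1.*

Both algorithms begin by compiling a short list that contains the true axes.

**Lemma 5.2.** *Let $w$ be any mixture and $\theta\in(0,1]$. From $n=O(\theta^{-1}\log(1/(\theta\delta)))$ samples we can compute, in time $\mathrm{poly}(m,n)$, a list of at most $n^4$ axes that, with probability at least $1-\delta$, contains every axis of weight at least $\theta$.*

*Proof.* For each quadruple of samples that is single-peaked on a unique axis, add that axis to the list. Suppose $w(\alpha)\ge\theta$. Except with probability $e^{-\theta n/8}$, at least $\theta n/2$ samples were generated by $\alpha$. They contain $\lfloor\theta n/8\rfloor$ disjoint quadruples. By Lemma 2.1, each of these independently yields $\alpha$ with probability at least $c_0$. A union bound over the at most $1/\theta$ such axes completes the proof. $\square$

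*Proof of Theorem 5.1.* The last two statements follow from Theorem 4.1, so we prove parts 1 and 2.

**Part 1.** Apply Lemma 5.2 with $\theta=1/k$ and error probability $\delta/2$, obtaining a list of $\ell$ axes. Draw $N$ fresh samples, and output a $k$-mixture of maximum likelihood among the at most $\ell^k$ supported on the list.

Suppose $P_{w'}\neq P_w$. Apply Markov's inequality to the square root of the likelihood ratio. By Corollary 3.3, the likelihood of $w'$ is at least that of $w$ with probability at most $\exp(-Nk^{-9/2}/182)$. So it suffices to take
$$N=\big\lceil182\,k^{9/2}\big(k\ln\ell+\ln(2/\delta)\big)\big\rceil=O\big(k^{11/2}\log(k/\delta)\big).$$

**Part 2.** We first obtain success probability $4/5$, using three steps.

*Step 1: list the axes.* Apply Lemma 5.2 with $\theta=1/k$ and error probability $1/20$. Let $\mathcal L$ be the list, let $\ell=|\mathcal L|\le\mathrm{poly}(k)$, and assume that $\mathcal L$ contains the support of $w$. Set $t=80\ell^5$ and $\eta=1/(320k^2t)$.

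*Step 2: learn almost all values of $Mw$ exactly.* For $\alpha,\beta\in\mathcal L$, let $G_{\alpha\beta}=\mu(\mathrm{SP}(\alpha)\cap\mathrm{SP}(\beta))$. The votes in this intersection correspond to the chains $I_1\subset\dots\subset I_m$ of common intervals with $|I_j|=j$. Hence $G$ can be computed by dynamic programming. For every $f$ supported on $\mathcal L$,
$$f^{\top}Gf=2^{1-m}\sum_vMf(v)^2.\tag{3}$$

We have $(Gw)_\alpha=P_w(\mathrm{SP}(\alpha))$. By Hoeffding's inequality, $O(\eta^{-2}\log(2\ell))$ fresh samples estimate all these numbers to within $\eta$, except with probability $1/20$. By linear programming, find a mixture $y$ on $\mathcal L$ such that every entry of $Gy$ is within $\eta$ of its estimate. Such a mixture exists, namely $w$. Then
$$(y-w)^{\top}G(y-w)\le\|y-w\|_1\,\|G(y-w)\|_\infty\le4\eta .$$

Let $r(v)$ be $My(v)$ rounded to the nearest multiple of $1/k$. Call $v$ *bad* if $r(v)\ne Mw(v)$. A bad vote satisfies $|My(v)-Mw(v)|\ge1/(2k)$. By (3), the bad votes have $\mu$-measure at most $16k^2\eta$.

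*Step 3: solve for the weights.* Generate $t$ independent *test votes* from the equal-weight mixture on $\mathcal L$. This mixture gives every vote probability at most $2^{1-m}$, so the probability that some test vote is bad is at most $16k^2\eta t=1/20$. By linear programming, find a mixture $w'$ on $\mathcal L$ with $Mw'(v)=r(v)$ for every test vote $v$, and output it. If no test vote is bad, then $w$ is feasible, and $M(w'-w)$ vanishes on the test votes.

We show that this forces $M(w'-w)=0$. Let $W_j$ be the space of functions $f$ supported on $\mathcal L$ such that $Mf$ vanishes on the first $j$ test votes. Suppose $W_j$ contains some $f$ with $Mf\ne0$. Each vote in the support of $Mf$ is single-peaked on an axis in $\mathcal L$, so it is drawn with probability at least $2^{1-m}/\ell$. By Theorem 3.1, the next test vote lies in this support with probability at least $\ell^{-7/2}/4$. In that event, $\dim W_{j+1}<\dim W_j$.

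The dimension can drop at most $\ell$ times. So the expected number of test votes needed until $M$ vanishes on $W_j$ is at most $4\ell^{9/2}$. By Markov's inequality, $M$ vanishes on $W_t$ except with probability $1/20$.

Altogether, $P_{w'}=P_w$ with probability at least $4/5$; if a linear program is infeasible, the run is discarded. Identity (3), applied on the union of two supports, tests in polynomial time whether two given mixtures generate the same distribution. We can therefore perform $O(\log(1/\delta))$ independent runs and return an output whose distribution occurs most often. $\square$

## 6. Arbitrary Weights

The algorithms above use the fact that the weights are multiples of $1/k$. We now drop this assumption, along with any bound on the number of axes. By Example 4.2, some error depending on $m$ is then unavoidable for even $m$.

**Theorem 6.1.** *Let $w$ be any mixture and $\varepsilon\in(0,1/2]$. Using $O(\varepsilon^{-2}\log(1/(\varepsilon\delta)))$ samples and time $\mathrm{poly}(m,1/\varepsilon,\log(1/\delta))$, we can compute a function $\widehat w$ such that, with probability at least $1-\delta$,*
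$$|\widehat w(\alpha)-w(\alpha)|\le\varepsilon+\frac1{\sqrt{m-1}}\qquad\text{for every axis }\alpha .$$

Given $\alpha$, name the candidates so that $\alpha=12\cdots m$, and define
$$\varphi_\alpha(v)=(-1)^{\mathrm{des}(v)+v_1-1},$$
where $v_1$ is the top candidate of $v$. A vote in $\mathrm{SP}(\alpha)$ has one descent for each candidate to the left of $v_1$, so $\varphi_\alpha=1$ on $\mathrm{SP}(\alpha)$. On every other axis the signs nearly cancel, as we prove in Appendix B.

**Lemma 6.2.** *For every axis $\beta\ne\alpha$, we have $|\mathbb E_{v\sim\mathcal U(\beta)}\,\varphi_\alpha(v)|\le1/\sqrt{m-1}$.*

*Proof of Theorem 6.1.* Apply Lemma 5.2 with $\theta=\varepsilon$ and error probability $\delta/2$, and set $\widehat w=0$ outside the list. For $\alpha$ on the list, let $\widehat w(\alpha)$ be the average of $\varphi_\alpha$ over fresh samples. By Lemma 6.2, its expectation is within $1/\sqrt{m-1}$ of $w(\alpha)$. Hoeffding's inequality and a union bound over the list give the result. $\square$

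Suppose all nonzero weights are at least a known $\gamma\ge4/\sqrt{m-1}$. Taking $\varepsilon=\gamma/5$ and keeping the estimates above $\gamma/2$ recovers exactly the set of axes, from $O(\gamma^{-2}\log(1/(\gamma\delta)))$ votes. Likewise, rounding recovers a $k$-mixture with $k\le\sqrt{m-1}/4$ from $O(k^2\log(k/\delta))$ votes. The quadratic dependence is necessary, even with only three distinct axes.

**Proposition 6.3.** *For $m\ge4$ and $\gamma\in(0,1/3]$, there are two mixtures with different supports, and all nonzero weights at least $\gamma$, that cannot be distinguished with probability $2/3$ using fewer than $\Omega(\gamma^{-2})$ samples. If $\gamma=2/k$ with $k$ even, both are $k$-mixtures.*

*Proof.* In Example 4.2, let $P=\frac12\mathcal U(\rho_0)+\frac12\mathcal U(\rho_2)$ and $Q=(1-\gamma)P+\gamma\,\mathcal U(\rho_1)$. Then $P$ is uniform on $V_0\cup\dots\cup V_3$. The ratio $Q/P$ is $1+\gamma$ on $V_1\cup V_2$ and $1-\gamma$ on $V_0\cup V_3$. Hence $\mathrm{KL}(Q\|P)\le\chi^2(Q\|P)=\gamma^2$, and the claim follows from Pinsker's inequality. $\square$

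## 7. Conclusion and Open Problems

For uniform single-peaked votes and equally weighted axes, exact learning with a polynomial number of samples is possible whenever the distribution determines the axes. This is guaranteed for fewer than $m/2$ axes when $m$ is even, and up to order $m^2$ axes when $m$ is odd.

For odd $m$ we have not found the exact threshold, and it may be that Example 4.3 is optimal. Our polynomial-time guarantee for recovering the axes also stops at $m/2$. For arbitrary real weights, Theorem 4.1 gives identifiability up to the same thresholds, but our sample bounds give exact recovery only when the weights are at least $4/\sqrt{m-1}$.

It would be interesting to know whether the factor $s^{-5/2}$ in Theorem 3.1 can be replaced by a constant. Finally, we do not know whether the skewed and random peak distributions have comparable thresholds.

## References

Awasthi, P., Blum, A., Sheffet, O., and Vijayaraghavan, A. Learning mixtures of ranking models. *NIPS*, 2014.

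Bergeron, N., Hivert, F., and Thibon, J.-Y. The peak algebra and the Hecke–Clifford algebras at $q=0$. *J. Combin. Theory Ser. A*, 2004.

De, A., O'Donnell, R., and Servedio, R. Learning sparse mixtures of rankings from noisy information. arXiv:1811.01216, 2018.

Diaconis, P., Fulman, J., and Holmes, S. Analysis of casino shelf shuffling machines. *Ann. Appl. Probab.*, 2013.

Doignon, J.-P. and Falmagne, J.-C. A polynomial time algorithm for unidimensional unfolding representations. *J. Algorithms*, 1994.

Donoho, D. and Tanner, J. Sparse nonnegative solution of underdetermined linear equations by linear programming. *PNAS*, 2005.

Erdélyi, G., Lackner, M., and Pfandler, A. Computational aspects of nearly single-peaked electorates. *JAIR*, 2017.

Escoffier, B., Lang, J., and Öztürk, M. Single-peaked consistency and its complexity. *ECAI*, 2008.

Kraiczy, S. and Elkind, E. Exact learning of preference structure: Single-peaked preferences and beyond. *ICML*, 2022.

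Krob, D., Leclerc, B., and Thibon, J.-Y. Noncommutative symmetric functions II: Transformations of alphabets. *Int. J. Algebra Comput.*, 1997.

Liu, A. and Moitra, A. Efficiently learning mixtures of Mallows models. *FOCS*, 2018.

Mao, C. and Wu, Y. Learning mixtures of permutations: Groups of pairwise comparisons and combinatorial method of moments. *Ann. Statist.*, 2022.

Peters, D. and Lackner, M. Preferences single-peaked on a circle. *JAIR*, 2020.

Reutenauer, C. *Free Lie Algebras*. Oxford University Press, 1993.

Solomon, L. On the Poincaré–Birkhoff–Witt theorem. *J. Combin. Theory*, 1968.

Stanley, R. Ordered structures and partitions. *Mem. Amer. Math. Soc.*, 1972.

Wigderson, A. and Yehudayoff, A. Population recovery and partial identification. *Machine Learning*, 2016.

Yang, Y. On the complexity of constructive control under nearly single-peaked preferences. *ECAI*, 2020.

## A. Omitted Proofs from Section 4

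**Lemma 4.5.** *For odd $m\ge3$, every relation $f$ satisfies $\|f\|_0\ge(m-1)^2/20$.*

*Proof.* We prove the equivalent bound $|f|\ge(m-1)^2/10$ by induction on odd $m$. Lemma 4.4 gives $|f|\ge2m$, which suffices for $m\le21$. Let $m\ge23$, let $H=H(f)$, and let $K$ be the maximum degree of $H$.

**Case 1: some candidate lies on three anchored edges.** By Lemma 2.3, the three corresponding nonzero contractions are relations on $m-2$ candidates. By the same lemma and induction,
$$2|f|\ge3(m-3)^2/10\ge2(m-1)^2/10 .$$

**Case 2: $K\ge3$, and Case 1 does not hold.** Let $a$ have degree $K$. It lies on at least $K-2$ floating edges; let $ab$ be one of them. There is a word $p$ on the other $m-2$ candidates such that $f(u[a,b]u')\ne0$ for every factorization $p=uu'$.

At most $2K-2$ letters of $p$ are joined in $H$ to $a$ or $b$. They divide the $m-1$ insertion slots of $p$ into at most $2K-1$ runs of consecutive slots. Consider a run of $r$ slots. The $r(r+1)/2$ words obtained by inserting $a$ and $b$ in this run with $a$ before $b$ lie in one class. So do those with $b$ before $a$. The values of $f$ on these two classes differ, so at least one is nonzero.

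Summing over the runs and using convexity, we get at least $(m-1)^2/(2(2K-1))$ words in the support. Their reversals double this number. In each of these words, no $H$-neighbor of $a$ lies between $a$ and $b$. Hence, as $b$ varies, each word is counted at most twice, and
$$|f|\ge\frac{(K-2)(m-1)^2}{2(2K-1)}\ge\frac{(m-1)^2}{10}.$$

**Case 3: $K\le2$.** Take a word in the support. Let $Q$ be a longest directed path in the orientation it induces, and let $q$ be the number of vertices of $Q$.

If $q\le3$, divide the candidates into three layers according to the length of the longest directed path ending at each. The layers can be listed in order and permuted freely. The class therefore has at least $\lceil m/3\rceil!\ge m^2/9$ words.

If $4\le q\le m-2$, note that $Q$ starts at a source and ends at a sink, and that its inner vertices have no neighbors outside $Q$. Put the source first and the sink last. Between them, interleave the $q-2$ inner vertices arbitrarily with a fixed linear extension of the $m-q$ vertices outside $Q$. The class has at least $\binom{m-2}{q-2}\ge\binom{m-2}2$ words.

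Both bounds suffice, so we may assume that $q\ge m-1$ for every word in the support. Then $H$ has an isolated vertex, or $H$ is a Hamiltonian path or cycle.

If $x$ is isolated, then $f$ does not depend on the position of $x$. By (2), $D_xf$ is a relation on $m-1$ candidates. Lemma 4.4 gives $|f|=m\,|D_xf|\ge2m(m-1)$.

It remains to exclude the case that $H$ is contained in a Hamiltonian cycle $C$. Let $p_x$ be the axis obtained by deleting $x$ from $C$. Since $q\ge m-1$, every axis in the support is obtained by inserting some $x$ into $p_x$. If $x$ is inserted at an end, the axis is a rotation of $C$. The axes in which $x$ is inserted strictly inside $p_x$ all have the same value $\lambda_x$, because $x$ has no $H$-neighbor among the inner letters of $p_x$.

Suppose that $\lambda_x\neq0$. Choose consecutive inner letters $c,c'$ of $p_x$, insert $x$ between them to obtain $\alpha$, and take $v\in\mathrm{SP}(\alpha)$ beginning with $xcc'$. Let $\beta$ be any axis in the support with $v\in\mathrm{SP}(\beta)$, obtained by inserting $y$ into $p_y$.

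If $y\ne x$, then $\{x,c,c'\}\setminus\{y\}$ is an interval of $p_y$, and hence an arc of $C$. This is impossible: the set contains $x$ and at least one of $c,c'$, and neither of these is next to $x$ on $C$. So $y=x$. Moreover, $x$ is next to $c$ in $\beta$, so it lies strictly inside $p_x$, and $f(\beta)=\lambda_x$. As $\alpha$ is one such axis, $Mf(v)$ is a positive multiple of $\lambda_x$. This contradicts $Mf=0$.

Thus $f$ is supported on the rotations of $C$. Each $D_xf$ is then supported on the single axis $p_x$, and (2) forces $D_xf=0$. So consecutive rotations have opposite values. Since $m$ is odd, $f=0$, a contradiction. $\square$

## B. Omitted Proofs from Section 6

**Lemma 6.2.** *For every axis $\beta\ne\alpha$, we have $|\mathbb E_{v\sim\mathcal U(\beta)}\,\varphi_\alpha(v)|\le1/\sqrt{m-1}$.*

*Proof.* Let $\beta$ be any word of $n+1$ distinct integers, with $d$ descents. For $0\le p\le n$, let $y$ be the letter of $\beta$ that has $p$ letters to its left. Let $r$ be the number of descents in the suffix of $\beta$ that starts at $y$. Let $K_p$ be the coefficient of $z^p$ in $(1-z)^d(1+z)^{n-d}$. We claim that
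$$\sum_{v\in\mathrm{SP}(\beta),\ v_1=y}(-1)^{\mathrm{des}(v)}=(-1)^{p+r}K_p.\tag{4}$$
This is a variant of Stanley's (1972) enumeration of shuffles by descents, and we prove it directly by induction on $n$.

If $p=0$, the only vote is $\beta$, and both sides equal $(-1)^d$. If $p=n$, the only vote is its reverse, and both sides equal $(-1)^{n-d}$.

Otherwise, let $x$ and $x'$ be the left and right neighbors of $y$. Delete $y$ to obtain a word $\beta'$, with $d'$ descents and coefficients $K'_p$. Writing $\mathbf 1_{a>b}$ for the indicator of $a>b$, we have
$$d-d'=\mathbf 1_{x>y}+\mathbf 1_{y>x'}-\mathbf 1_{x>x'}\in\{0,1\}.$$
A vote with top candidate $y$ continues as a vote single-peaked on $\beta'$ with top candidate $x'$ or $x$. Let $r_0=r-\mathbf 1_{y>x'}$. By induction, the left side of (4) equals
$$(-1)^{\mathbf 1_{y>x'}+p+r_0}K'_p+(-1)^{\mathbf 1_{y>x}+p-1+r_0+\mathbf 1_{x>x'}}K'_{p-1}=(-1)^{p+r}\big(K'_p+(-1)^{d-d'}K'_{p-1}\big).$$
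The last bracket is $K_p$, which proves (4).

Now let $n=m-1$. By (4), the expectation in the lemma has absolute value at most $2^{-n}\sum_p|K_p|$. For every $d$-element set $Y\subseteq\{1,\dots,n\}$,
$$K_p=\sum_{X\subseteq\{1,\dots,n\},\ |X|=p}(-1)^{|X\cap Y|}.$$
Let $g(X)$ be the average of $(-1)^{|X\cap Y|}$ over all such $Y$, so that $K_p=\sum_{|X|=p}g(X)$. The $\binom nd$ functions being averaged are orthonormal for uniformly random $X$. Hence
$$2^{-n}\sum_p|K_p|\le\mathbb E|g(X)|\le\big(\mathbb E\,g(X)^2\big)^{1/2}=\binom nd^{-1/2}.$$
Since $\beta$ is neither $12\cdots m$ nor its reverse, $1\le d\le n-1$. Therefore $\binom nd\ge m-1$. $\square$
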